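# Transformers Provably Stall on Sparse Token Selection When Random Positional Encodings Are Not Averaged

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Wei, Hsu and Lee proved that gradient descent (GD) trains a narrow one-layer transformer to zero loss on the sparse token selection task. Their model averages its output over all draws of a random positional encoding. We show that this averaging cannot be removed from their theorem.

Suppose that $q\ge2$ of $T$ tokens are selected, that the encoding has dimension $m\gtrsim\log^{4/3}T$, and that each forward pass uses one fresh encoding. Then population GD has a sharp threshold at $m_*=(16(q-1)T\log T/27)^{1/3}$. Above the threshold, the loss tends to zero. Below it, GD stalls at a positive loss that we determine asymptotically, although the model can solve the task to any accuracy. This loss can be 99% of the initial loss, and the stalled model does not length-generalize. For $\log^4T\le m\le T^{1/20}$, we prove the same loss floor for a single frozen random encoding, a case that Wang et al. left open.

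## 1 Introduction

Sparse averaging is a basic example of what attention can do cheaply. The input lists $T$ tokens and names $q$ of them, and the output is the mean of the named tokens. Sanford, Hsu and Telgarsky [1] showed that an attention layer of width logarithmic in $T$ represents this map. Wang, Wei, Hsu and Lee [2] turned this into a learning guarantee for the *sparse token selection* task. In their theorem, GD from zero reaches every accuracy, at a width that does not depend on the accuracy.

The small width comes from random near-orthogonal positional encodings, which can be used in three ways.

- **Averaged:** the prediction is the expected output of the transformer over the encoding.
- **Resampled:** each prediction uses one fresh encoding, and the loss is averaged.
- **Frozen:** one encoding is drawn before training and kept.

The theorem of [2] concerns the averaged model, which is an ensemble of transformers with shared weights. The experiments of [2] train the other two models, and both converge. This suggests that averaging is only a convenience of the analysis.

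> *Q: Does the convergence guarantee survive when a forward pass sees only one positional encoding?*

Over a wide range of widths it does not, and we locate the upper end of that range exactly.

### 1.1 Our contributions

**A sharp threshold and an exact loss floor.** For resampled encodings of dimension $m\gtrsim\log^{4/3}T$, convergence to zero loss has a sharp threshold at $m_*$ (Theorem 1). Below it, the fraction of the initial loss that remains forever is asymptotic to
$$1-\exp\Big(-\frac{q(q-1)\log^4(Tm^3)}{32m^3}\Big).$$

**Frozen encodings stall too.** The same floor holds with high probability for one fixed random encoding (Theorem 2). No symmetry constrains the attention matrix in this case.

**No length generalization.** Doubling the length brings back at least a quarter of the initial loss, asymptotically. This happens even when the training loss is $o(1)$ (Corollary 1).

### 1.2 Related works

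**Sparse token selection.** We take the model, the reduction of GD to two scalars, and the observation that the value scale is not monotone from [2]. Zhang et al. [3] prove tight $\Theta(1/t)$ rates for a variant with a fixed target set and orthogonal encodings. Mousavi-Hosseini et al. [4] analyze empirical risk minimization with logarithmic encoding dimension and leave the optimization question open. The obstruction studied here is absent for orthogonal encodings, for the averaged model, and for global minimizers.

**Non-orthogonal embeddings and softmax normalization.** Vural et al. [5] study a recall task with random embeddings under a few gradient steps, whereas we determine the limit of training. Giorlandino and Goldt [6] study fluctuations of softmax attention at initialization. The dilution of attention on longer inputs is well known [7]. Corollary 1 shows that training can settle permanently in a state exposed to it.

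### 1.3 Outline of this paper

Section 2 gives the setting. Section 3 states the results and explains the mechanism. The appendices contain the limitations and complete proofs.

## 2 Settings

**Notations.** We write $\lambda=\log T$, and $m$ for the encoding dimension, which is $d_e$ in [2]. Asymptotic notation refers to $T\to\infty$, with the constants of Assumption 1 fixed. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

### 2.1 The task and the positional encoding

The tokens $X=(x_1,\dots,x_T)$ are independent $\mathcal N(0,I_d)$ vectors, and $y$ is a uniform $q$-subset of $[T]$. The target is $\mathrm{STS}_q(X,y)=\frac1q\sum_{i\in y}x_i$.

The encoding $E=(e_1,\dots,e_T)$ is uniform on $\{\pm1/\sqrt m\}^{m\times T}$, conditioned on the $(q,\delta)$-restricted isometry and orthogonality property (RIP). This property requires
$$\big|\|Ev\|^2-\|v\|^2\big|\le\delta\|v\|^2,\qquad|\langle Ev,Ev'\rangle|\le\delta\|v\|\|v'\|$$
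whenever $v$ and $v'$ have disjoint supports of sizes at most $q$ and $2q$. As in [2], the query is encoded by $e_y=E_y(E_y^\top E_y)^{-1}\mathbf 1_q$, where $E_y$ consists of the columns indexed by $y$.

### 2.2 One-layer transformer and training algorithm

For parameters $\theta=(\mathbf V,\mathbf W)$, the model is
$$f_\theta(X,y;E)=\mathbf V\mathbf Z\,\mathrm{softmax}(\mathbf Z^\top\mathbf Wz_{\rm query}),\qquad\mathbf Z=\begin{bmatrix}X\\E\end{bmatrix},\quad z_{\rm query}=\begin{bmatrix}0_d\\e_y\end{bmatrix}.$$
The frozen and resampled objectives are
$$\mathcal L_E(\theta)=\tfrac12\mathbb E_{X,y}\|\mathrm{STS}_q(X,y)-f_\theta(X,y;E)\|^2,\qquad\mathcal L(\theta)=\mathbb E_E\,\mathcal L_E(\theta).$$
The objective of [2] replaces $f_\theta$ by $\mathbb E_Ef_\theta$, so it omits the variance over $E$. We train all entries of $\mathbf V$ and $\mathbf W$ by GD from zero, with one step size $\eta$. The *relative loss* is the loss divided by its initial value $d/(2q)$.

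**Assumption 1.** The numbers $q\ge2$, $d\ge1$, $c_0>0$ and $K\ge20q^{3/2}$ are constants, and
$$c_0\lambda^{4/3}\le m\le T,\qquad\delta=K\sqrt{\lambda/m},\qquad0<\eta\le\eta_0,$$
where $\eta_0=\eta_0(q,d)$ is a sufficiently small constant.

Thus $m=\Theta(q\log T/\delta^2)$, as in [2]. The step size may depend on $T$.

## 3 Main results

Define
$$m_*=\Big(\frac{16(q-1)}{27}\,T\log T\Big)^{1/3},\qquad\sigma_*^2=\frac{q(q-1)\log^4(Tm^3)}{32m^3}.$$

### 3.1 Resampled positional encoding

**Theorem 1 (Sharp threshold).** Fix $\varepsilon\in(0,1)$, and run GD on $\mathcal L$ under Assumption 1. For all sufficiently large $T$:

**(a)** If $m\le(1-\varepsilon)m_*$, the iterates are bounded and the relative loss decreases to
$$(1+o(1))\big(1-e^{-\sigma_*^2}\big).$$
Every limit point has $\mathbf V=\alpha[I_d\ \ 0]$, with $\alpha=T^{1/2+o(1)}m^{-3/2}$ and $\alpha=\Omega(\log T)$. Its expected total attention on the selected tokens is $\Theta(1/\alpha)$.

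**(b)** If $m\ge(1+\varepsilon)m_*$, the loss decreases to zero.

The infimum of the loss is zero at all these widths, so part (a) is a failure of optimization. For $m\sim c_0\log^{4/3}T$, the floor tends to $1-\exp(-q(q-1)/(32c_0^3))$, which exceeds $0.99$ for small $c_0$. Within the range of part (a), a small relative loss $\epsilon$ requires width of order $(\log^4T/\epsilon)^{1/3}$.

The experiments of [2] use $T=200$, $q=3$ and $m=170$. The formula gives $m_*\approx11$ there, which is consistent with the convergence they report.

We now sketch the proof, which is in Appendix C. By symmetry, the value matrix is a multiple $\alpha$ of $[I_d\ \ 0]$, and the position block of $\mathbf W$ is $CI_m$. If the selected tokens receive total attention $S$, a good predictor needs $\alpha S\approx1$. Early in training, $\alpha^2$ grows like $mC$. So $\alpha S$ reaches order one while $S$ is still very small.

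Further progress requires increasing $C$ while decreasing $\alpha$. However, $\|e_y\|$ is random. This makes the logarithm of the softmax denominator fluctuate, with variance about
$$\sigma^2=\frac{q(q-1)C^4}{2m^3}.\tag{1}$$
When both $\sigma$ and the loss are small, the best relative loss for a given $C$ is approximately
$$(1-S)^2\Big(\sigma^2+\frac q{TS^2}\Big).$$
While $S\ll1/\log T$, the factor $(1-S)^2$ is too flat to offset the growth of $\sigma^2$. Sharpening the attention then *increases* the loss, unless the last term compensates. It compensates at every $C$ when $m$ is above $m_*$. Below $m_*$ there is a barrier, and GD arrives on its wrong side.

### 3.2 Frozen positional encoding

**Theorem 2 (Frozen encoding).** Under Assumption 1, let $\log^4T\le m\le T^{1/20}$. With probability $1-o(1)$ over $E$, the iterates of GD on $\mathcal L_E$ are bounded, and the relative loss decreases to $(1+o(1))\sigma_*^2$.

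Here the position block need not be a multiple of the identity. In Appendix D we show that its traceless part grows little at the start of training. Once the loss is small, unequal attention on the selected tokens is costly, and this pulls the traceless part back.

### 3.3 Length generalization

For the averaged model, the bound of [2] on the loss at length $\kappa T$ tends to zero with training. For the other two models, we obtain a constant loss.

**Corollary 1.** Fix an integer $\kappa\ge2$.

- In Theorem 1(a), every limit point has relative loss $1-(2/\kappa-1/\kappa^2)e^{-\sigma_*^2}+o(1)$ on the resampled objective of length $\kappa T$.
- In Theorem 2, every limit point has relative loss $(1-1/\kappa)^2+o(1)$ on every $(q,O(\delta))$-RIP encoding of length $\kappa T$.

## 4 Conclusion

Moving the expectation over the encoding from the prediction to the loss adds a variance term. Although that term can be very small, it changes where GD ends, up to a sharp width of order $(T\log T)^{1/3}$. Two questions remain. What happens at widths between $\log T$ and $\log^{4/3}T$? Can minibatch noise carry the iterates over the barrier in a reasonable time?

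## A Backgrounds and preliminaries

Let $\mathbb P_0$ be the unconditioned law of $E$, and let $\Omega$ be the RIP event. This event holds if all distinct columns have inner product at most $\delta/(2q)$ in absolute value. Hoeffding's inequality therefore gives
$$\mathbb P_0(\Omega^c)\le T^2e^{-m\delta^2/(8q^2)}\le T^{-40q}.\tag{2}$$
On $\Omega$, we have $e_y=\sum_{i\in y}(1+O(\delta))e_i$ and $\langle e_i,e_y\rangle=1$ for $i\in y$. For $j\notin y$, we have $h_j:=\langle e_j,e_y\rangle=O(\delta)$. Note that $\delta=o(1)$.

The next two lemmas apply to both objectives. The first adapts the symmetry argument of [2].

**Lemma 1.** The iterates have the form $\mathbf V=\alpha[I_d\ \ 0]$ and $\mathbf W=\mathrm{diag}(0,W)$. With $s=\mathrm{softmax}(E^\top We_y)$, the relative loss is
$$\ell=q\,\mathbb E\|\mathbf 1_y/q-\alpha s\|^2=1-2\alpha A+\alpha^2B,\qquad A=\mathbb E\sum_{i\in y}s_i,\quad B=q\,\mathbb E\|s\|^2.$$
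The updates are $\alpha\leftarrow\alpha-\frac\eta{2q}\partial_\alpha\ell$ and $W\leftarrow W-\frac{\eta d}{2q}\nabla_W\ell$. For the resampled objective, $W=CI_m$.

*Proof.* We use induction. At parameters of this form, $s$ does not depend on $X$. The residual is $Xr$, where $r=\mathbf 1_y/q-\alpha s$. This gives the formula for the loss, and shows that the gradient in $\mathbf V$ is $-\mathbb E\langle r,s\rangle[I_d\ \ 0]$.

The first $d$ columns of the gradient in $\mathbf W$ vanish because the query has no token part. The token–position block is cubic in $X$, so it has mean zero.

For the resampled objective, $\ell(\alpha,PWP^\top)=\ell(\alpha,W)$ for every signed permutation matrix $P$. The gradient at $CI_m$ commutes with all such $P$, so it is a multiple of $I_m$. ∎

**Lemma 2.** Derivatives of $A$ and $B$ of order at most three, along directions of operator norm at most one, are $O(A)$ and $O(B)$. The first two derivatives of $\ell$ are $O(1)$ within unit distance of any iterate, with distance in $W$ measured in operator norm. Moreover,
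$$\ell_{t+1}\le\ell_t-\Omega(\eta)\|\nabla\ell_t\|^2.$$
For $t\ge1$, we have $0<\alpha_t\le T$ and $\alpha_tB\le2A$.

*Proof.* Such directions change each logit at rate $O(1)$, so the derivatives of $s_j$ are $O(s_j)$. This proves the first claim, and shows that $\log B$ is $O(1)$-Lipschitz.

We have $A^2\le B$ and $q/T\le B\le q$. If $\ell\le1$, then $|\alpha|\sqrt B\le2$. Within unit distance, $|\alpha|\sqrt B=O(1)$, which bounds the derivatives of $\ell$. The descent inequality follows by Taylor's theorem and induction, for small $\eta_0$.

Finally, $\alpha_{t+1}$ is a convex combination of $\alpha_t$ and $A/B\in(0,T]$. The inequality $\ell_t\le1$ gives $\alpha_tB\le2A$. ∎

In particular, $\nabla\ell_t\to0$, every limit point is stationary, and $\sum_t(\alpha_{t+1}-\alpha_t)^2=O(1)$.

## B Limitation and discussion

Our results do not contradict the theorem of [2], which concerns a different objective. They are asymptotic, and we ran no experiments. They assume population gradients, a zero query token, constant $d$ and $q$, and a common step size for both matrices.

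The condition $m\gtrsim\log^{4/3}T$ means $\delta=O(\log^{-1/6}T)$. It excludes constant $\delta$ with $m=\Theta(\log T)$. In that regime the variance (1) diverges, our expansion fails, and GD might avoid the barrier. Thus $m_*$ is a threshold among the widths of Assumption 1, and we make no claim about smaller widths.

## C Proof details in Section 3.1

Uniform asymptotic statements are proved along arbitrary sequences of parameters, passing to subsequences when convenient.

### C.1 Notations and GD dynamics

By exchangeability, fix $y$. Primes denote derivatives in $C$. Put
$$Z(C)=\sum_{j\notin y}e^{Ch_j},\qquad S=\frac{qe^C}{qe^C+Z},\qquad\bar h=\frac{Z'}Z=O(\delta),\qquad\psi=\frac{S'}S=(1-S)(1-\bar h).$$
Then $A=\mathbb ES$ and $B=B_1+B_2$, where
$$B_1=\mathbb ES^2,\qquad B_2=q\,\mathbb E\sum_{j\notin y}s_j^2=\frac{e^{-2C}}q\,\mathbb E[S^2Z(2C)].$$
The increments of GD are
$$\Delta\alpha=\frac\eta q(A-\alpha B),\qquad\Delta C=\frac{\eta d}{2qm}\,\alpha(2A'-\alpha B').\tag{3}$$
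By Lemma 2, $\Delta C=O(1/m)$.

Define $\bar\alpha=A/B$, $G=A^2/B$ and $\beta=B_2/B$. Since $\ell=1-G+B(\alpha-\bar\alpha)^2$, a stationary point has $\alpha=\bar\alpha$, $G'=0$ and $\ell=1-G$. We decompose
$$(\log G)'=\Gamma+\beta\,\Xi,\qquad\Gamma=\frac{2A'}A-\frac{B_1'}{B_1},\quad\Xi=\frac{B_1'}{B_1}-\frac{B_2'}{B_2}.\tag{4}$$
Let tildes denote an independent copy. Differentiation and symmetrization give
$$\Gamma=-\frac{\mathbb E[S\tilde S(S-\tilde S)(\psi-\tilde\psi)]}{AB_1},\qquad\Xi=2-\frac{2\mathbb ES^3}{\mathbb ES^2}+\frac{2\mathbb E[S^3Z(2C)]}{\mathbb E[S^2Z(2C)]}+O(\delta).\tag{5}$$

### C.2 Fluctuations of the softmax denominator

Let $w$ be a sum of $q$ independent uniform signs. With $\sigma=\sigma(C)$ as in (1), define
$$\mu(C)=m\,\mathbb E\log\cosh(Cw/m),\qquad Z_0=(T-q)e^\mu,\qquad S_0=\frac{qe^C}{qe^C+Z_0},\qquad U=\log\frac Z{Z_0}.$$
For $0\le C\le20\lambda$, we have $\mu=O(\lambda^2/m)=o(\lambda)$, $\mu'=o(1)$ and $\sigma=O(1)$. In particular, $S_0$ is increasing on this range.

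**Lemma 3.** There is a random variable $Y$, of bounded sub-Gaussian norm and converging in law to $\mathcal N(0,1)$, such that the following hold. They are uniform in $C\in[\lambda/4,20\lambda]$, for each fixed $p\ge2$.

(i) If $m\le T^{2/5}$, then $U/\sigma-Y$ and $CU'/(2\sigma)-Y$ tend to zero in $L^p$, and $\mathbb Ee^{p|U|}=O(1)$.

(ii) If $m>T^{2/5}$, then $\|U\|_p+\|U'\|_p\le T^{-3/5+o(1)}$.

*Proof.* Let $\Omega_0\supseteq\Omega$ be the event that all entries of $H=E_y^\top E_y-I$ are at most $\delta$ in absolute value. Write $\mathbb P_1=\mathbb P_0(\cdot\mid\Omega_0)$. Under $\mathbb P_1$, the $h_j$ are i.i.d. given $E_y$, with log moment generating function
$$\Lambda(C)=\sum_{k=1}^m\log\cosh\big(C(e_y)_k/\sqrt m\big).$$

*Dependence on the query.* Put $w_k=\sqrt m\sum_{i\in y}(e_i)_k$ and
$$Y=-\frac{\sum_k(w_k^2-q)}{\sqrt{2q(q-1)m}}.$$
Under $\mathbb P_0$, this is a normalized sum of bounded i.i.d. variables, so it has the stated properties. Also, $\sqrt m\|H\|$ has bounded sub-Gaussian norm. By (2), these facts survive conditioning on $\Omega_0$ or $\Omega$. On $\Omega_0$,
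$$\|e_y\|^2=\mathbf 1^\top(I+H)^{-1}\mathbf 1=q+Y\sqrt{2q(q-1)/m}+O(\delta\|H\|),\qquad\sqrt m(e_y)_k=w_k+O(\|H\|).$$

Write $\log\cosh x=x^2/2+f(x)$. The quadratic part of $\Lambda$ is $qC^2/(2m)+\sigma Y+O(\sigma\delta\sqrt m\|H\|)$. Near zero, $f(x)=O(x^4)$ and $f'(x)=O(|x|^3)$. Replacing $\sqrt m(e_y)_k$ by $w_k$ in the terms involving $f$ therefore costs $O(C^4\|H\|/m^3)$. The resulting i.i.d. sum deviates from its mean by $O(C^4/m^{7/2})$ in sub-Gaussian norm. Both errors are $O(\sigma C^2/m^2)$ in that norm.

The same argument applies to $C\Lambda'$, with $xf'(x)$ in place of $f$. Hence, for $0<C\le2\sqrt{m\lambda}$,
$$\Lambda-\mu=\sigma(Y+R_1),\qquad\Lambda'-\mu'=\frac{2\sigma}C(Y+R_2),\tag{6}$$
where $R_1$ and $R_2$ have sub-Gaussian norm $o(1)$.

*Dependence on the other columns.* Put $\xi=Z/((T-q)e^\Lambda)-1$. Given $E_y$, the variables $\xi$ and $\xi'$ are averages of the centered i.i.d. variables
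$$e^{Ch_j-\Lambda}-1\qquad\text{and}\qquad(h_j-\Lambda')e^{Ch_j-\Lambda}.$$
Each $h_j$ has sub-Gaussian norm $O(m^{-1/2})$. For $C\le20\lambda$, these summands therefore have $L^p$ norm at most $T^{o(1)}/\sqrt m$. The Marcinkiewicz–Zygmund inequality gives
$$\|\xi\|_p+\|\xi'\|_p\le T^{o(1)}/\sqrt{mT},$$
and this bound survives conditioning on $\Omega$.

On $\Omega$, we have $|\log(1+\xi)|=o(\lambda)$. It follows that $\log(1+\xi)$, $\xi'/(1+\xi)$ and $e^{p|\log(1+\xi)|}-1$ satisfy the same moment bound. Now use $U=\Lambda-\mu+\log(1+\xi)$. When $m\le T^{2/5}$, the moment bound is $o(\sigma/C)$, which proves (i). Otherwise, both it and $\sigma$ are at most $T^{-3/5+o(1)}$, which proves (ii). ∎

Put $N=S/S_0=(S_0+(1-S_0)e^U)^{-1}$, so that $e^{-|U|}\le N\le e^{|U|}$. We have
$$S-\tilde S=-S_0(1-S_0)N\tilde N(e^U-e^{\tilde U}),\qquad1-\tilde S=(1-S_0)\tilde Ne^{\tilde U},$$
$$\psi-\tilde\psi=-(S-\tilde S)(1-\bar h)-(1-\tilde S)(U'-\tilde U').$$
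Substituting into (5) gives the exact formula
$$\Gamma=\frac{(1-S_0)^2}{\mathbb EN\,\mathbb EN^2}\Big\{S_0\,\mathbb E\big[(N\tilde N)^3(e^U-e^{\tilde U})^2(1-\bar h)\big]-\mathbb E\big[N^2\tilde N^3e^{\tilde U}(e^U-e^{\tilde U})(U'-\tilde U')\big]\Big\}.\tag{7}$$

**Lemma 4.** Let $m\le T^{2/5}$ and $C\in[\lambda/4,10\lambda]$. Suppose that $S_0\to0$ or $\sigma\to0$. Then
$$(\log G)'=(2+o(1))\beta+\sigma^2(1-S_0)^2\Big(\chi S_0-\frac{4+o(1)}C\Big).\tag{8}$$
Here $0\le\chi\le\chi_{\max}$ for a constant $\chi_{\max}$, and $\chi\to2$ if $\sigma\to0$. Also,
$$\frac\beta{1-\beta}=\Theta\big(e^{-2C}Z_0(2C)\big)=T^{1+o(1)}e^{-2C}.\tag{9}$$
If $m\ge T^{1/4}$, this ratio is $(1+o(1))q(1-S_0)^2/(TS_0^2)$. If $S_0\to0$, then
$$A\sim S_0e^{\sigma^2/2},\qquad B_1\sim S_0^2e^{2\sigma^2},\qquad1-A^2/B_1\sim1-e^{-\sigma^2},\qquad A'\sim A.\tag{10}$$

*Proof.* Pass to a subsequence on which $\sigma$ converges. Divide the two integrands in (7) by $\sigma^2$ and $\sigma^2/C$, respectively. By Lemma 3 they are then bounded in $L^2$, so we may take limits under the expectations. Define $\chi$ as the first expectation in the braces, divided by $\sigma^2\,\mathbb EN\,\mathbb EN^2$. It is nonnegative and uniformly bounded.

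If $\sigma\to0$, then $N\to1$, and the two normalized expectations tend to $2$ and $4$. Otherwise $S_0\to0$, and $N-e^{-\sigma Y}\to0$. For standard normal $Y$ and $\tilde Y$, the second expectation is asymptotic to
$$\frac{4\sigma}C\,\mathbb E\big[e^{-\sigma Y-2\sigma\tilde Y}(Y-\tilde Y)\big]=\frac{4\sigma^2}Ce^{5\sigma^2/2},$$
while $\mathbb EN\,\mathbb EN^2\sim e^{5\sigma^2/2}$. This evaluates $\Gamma$ in both cases.

In both cases, $S-S_0\to0$ in every $L^p$. The weights $N^2$ and $N^2e^{U(2C)}$ have bounded positive and negative moments. So both weighted averages of $S$ in (5) are $S_0+o(1)$, and $\Xi\to2$. This proves (8).

The statements about $\beta$ follow from
$$\frac{B_2}{B_1}=\frac{e^{-2C}Z_0(2C)}q\cdot\frac{\mathbb E[N^2e^{U(2C)}]}{\mathbb EN^2}.$$
When $m\ge T^{1/4}$, the last fraction tends to one and $Z_0(C)\sim Z_0(2C)\sim T$.

The same limits give (10). For its third statement when $\sigma\to0$, use $N-1=-(1-S_0)N(e^U-1)$, which gives $\operatorname{Var}N\sim\sigma^2$. ∎

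We record one consequence. If $T^{1/4}\le m\le T^{2/5}$ and $S_0,\beta\to0$, then with $u=CS_0$,
$$\frac{2\beta C}{\sigma^2}\sim\frac{64}{27}\Big(\frac m{m_*}\Big)^3\frac\lambda{Cu^2}.\tag{11}$$

### C.3 The early phase

For $0\le C\le0.6\lambda$, every $e^{Ch_j}$ is $T^{o(1)}$. Hence
$$S=T^{-1+o(1)}e^C\quad\text{surely},\qquad B_2=T^{-1+o(1)}.\tag{12}$$

**Lemma 5.** There is a first time $t_1$ with $C_{t_1}\ge\lambda/3$. We have $C_t\ge0$ for all $t$, and $C_t\ge\lambda/3$ for $t\ge t_1$. If $m\le m_*$, then $\alpha_{t_1}^2\ge m\lambda/(7d)$.

*Proof.* Suppose $0\le C\le\lambda/3+1$. By (12), $A'\sim A$ and $B_1'=O(B_1)=o(B)$. The integrand of $B_2$ has logarithmic derivative $-2S+O(\delta)$, so $B_2'=o(B)$. Since $\alpha B\le2A$, equation (3) gives
$$\Delta C=(1+o(1))\frac{\eta d}{qm}\alpha A.\tag{13}$$
For $1\le t<t_1$, we have $\alpha_t\ge\min\{\alpha_1,\min_{[0,\lambda/3]}\bar\alpha\}>0$. So $t_1$ is finite. Since the steps are $O(1/m)$, (13) also prevents a return below $\lambda/3$.

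Before $t_1$, equations (3) and (13) give $\alpha\Delta\alpha\le O(m)\Delta C$. Summing, and using $\sum(\Delta\alpha)^2=O(1)$, gives $\alpha^2=O(m\lambda)$.

Now let $m\le m_*$ and $C\in[\lambda/4,\lambda/3]$. Then $\alpha B\le T^{-5/6+o(1)}$, while $A\ge T^{-3/4-o(1)}$. Hence $\alpha B=o(A)$, and $\Delta(\alpha^2)\ge(2-o(1))(m/d)\Delta C$. Summing over this interval proves the last claim. ∎

### C.4 Proof of Theorem 1(a)

**The barrier.** Set $u_0=4/3$ if $m\ge\lambda^2$, and $u_0=1/\chi_{\max}$ otherwise. Define $C_0$ by $S_0(C_0)=u_0/\lambda$, so that $C_0\sim\lambda$. On $[\lambda/4,C_0]$, Lemma 4 applies and
$$\chi S_0\le(8/3+o(1))/\lambda.\tag{14}$$
If $m\ge T^{1/4}$, we evaluate $\beta(C_0)$ by (11). Otherwise, (9) gives $\beta(C_0)=T^{-1+o(1)}=o(\sigma^2/\lambda)$. In both cases, (8) gives
$$(\log G)'(C_0)\le\frac{4\sigma^2}{3\lambda}\Big(\Big(\frac m{m_*}\Big)^3-1+o(1)\Big)=-\Omega(\sigma^2/\lambda).\tag{15}$$

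Put $\alpha_b=\bar\alpha(C_0)$, which is $\Theta(\lambda)$ by (10). Since $A'>0$, (15) implies $B'>0$ and $2A'<\alpha_bB'$ at $C_0$. Thus the increment $\Delta C$ in (3) is negative when $C=C_0$ and $\alpha\ge\alpha_b$.

**An invariant region.** We claim that $\bar\alpha\ge\alpha_b$ on $[\lambda/3,C_0]$. On $[\lambda/3,0.6\lambda]$, equation (12) gives $\bar\alpha\ge T^{1/3-o(1)}$. On $[0.6\lambda,C_0]$, we have $\beta=o(1)$, so
$$(\log\bar\alpha)'=(\log G)'-A'/A=-1+o(1).$$
This proves the claim.

By Lemma 5 and $m/\lambda\to\infty$, the iterate at time $t_1$ lies in
$$\mathcal R=\{\alpha\ge\alpha_b,\ \lambda/3\le C\le C_0\}.$$
Suppose $(\alpha_t,C_t)\in\mathcal R$. Then $\alpha_{t+1}\ge\alpha_b$, because it is a convex combination of $\alpha_t$ and $\bar\alpha(C_t)$. Lemma 5 gives $C_{t+1}\ge\lambda/3$.

If $C_t\le C_0-1$, the step bound gives $C_{t+1}\le C_0$. Otherwise, Lemma 2 shows that the map
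$$C\mapsto C-\frac{\eta d}{2qm}\partial_C\ell(\alpha_t,C)$$
is increasing on $[C_t,C_0]$. Its value at $C_0$ is less than $C_0$, so again $C_{t+1}\le C_0$. The iterates therefore stay in $\mathcal R$, and they are bounded.

**The limiting loss.** Every limit point has $G'(C)=0$ and $C\in[\lambda/3,C_0]$. Equations (8) and (14) force $\beta=\Theta(\sigma^2/\lambda)$. By (9),
$$C=\tfrac12\log(Tm^3)+o(\lambda),\qquad\text{so}\qquad\sigma^2\sim\sigma_*^2.$$
Since $\beta=o(\sigma^2)$ and $\sigma=O(1)$, equation (10) gives
$$\ell=1-(1-\beta)A^2/B_1\sim1-e^{-\sigma_*^2}.$$
It also gives $A=\Theta(S_0)$ and $\alpha=\Theta(1/S_0)=T^{1/2+o(1)}m^{-3/2}$. The loss is monotone, so it converges to its value at any limit point. ∎

### C.5 Proof of Theorem 1(b)

It suffices to prove that $G'>0$ on $[\lambda/3,\infty)$. Indeed, Lemmas 2 and 5 then rule out every finite limit point, so $C_t\to\infty$. Consequently $A,B\to1$. Since $\partial_\alpha\ell\to0$, we get $\alpha_t\to1$ and $\ell_t\to0$.

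**Case I: $\lambda/3\le C\le10\lambda$.** Here $\sigma\to0$. Also $\delta C\to0$, so $U=o(1)$ surely.

Suppose first that $m\le T^{2/5}$. If $u=CS_0\ge3$ or $\beta\ge\sigma^2$, then (8) is positive. Otherwise $S_0,\beta\to0$ and $C\le\lambda$. Equations (8) and (11) give
$$\frac C{\sigma^2}(\log G)'\ge(1-o(1))\Big(\frac{64(m/m_*)^3}{27u^2}+u+u\Big)-4-o(1).$$
By the AM–GM inequality, the sum in parentheses is at least $4m/m_*\ge4(1+\varepsilon)$. So $G'>0$.

Suppose next that $m>T^{2/5}$. Equation (7) and Lemma 3(ii) give $\Gamma\ge-(1-S_0)^2T^{-6/5+o(1)}$. We also have $\Xi\to2$, and by Cauchy–Schwarz,
$$\beta\ge B_2/q\ge\mathbb E(1-S)^2/T\sim(1-S_0)^2/T.$$
So (4) is positive.

**Case II: $C\ge10\lambda$.** Put $\zeta=Ze^{-C}/q\le T^{-8}$. Then $S=(1+\zeta)^{-1}$, $S-\tilde S=-S\tilde S(\zeta-\tilde\zeta)$ and $\psi=S\zeta(1-\bar h)$. By (5), $\Xi\to2$ and
$$\Gamma=2\operatorname{Cov}\big(\zeta,\zeta(1-\bar h)\big)+O(T^{-8}\mathbb E\zeta^2).$$
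Also, $\beta\sim e^{-2C}\mathbb EZ(2C)/q$ and $Z^2\le TZ(2C)$. Hence
$$(\log G)'=\frac{2e^{-2C}}{q^2}\Big(\operatorname{Cov}(Z,Z-Z')+(q+o(1))\,\mathbb EZ(2C)\Big).$$
It remains to show that
$$\operatorname{Cov}(Z,Z-Z')\ge-o(1)\,\mathbb EZ(2C).\tag{16}$$

Let $C_1=2\sqrt{m\lambda}$, and first suppose $C\le C_1$. Under $\mathbb P_1$, we have $\Lambda(x)\sim qx^2/(2m)$ for $0<x\le4C_1$. So $Z^2$, $ZZ'$ and $Z(2C)$ have $L^2$ norm at most $T^{2+16q+o(1)}$. By (2) and Cauchy–Schwarz, passing to $\mathbb P_1$ changes the covariance and the expectation in (16) by $o(1)$. This is harmless, since $\mathbb EZ(2C)\ge T-q$ under $\mathbb P_1$.

Put $M=e^\Lambda$. Under $\mathbb P_1$, the covariance equals
$$(T-q)\,\mathbb E\operatorname{Cov}\big(e^{Ch_j},(1-h_j)e^{Ch_j}\mid E_y\big)+(T-q)^2\operatorname{Cov}\big(M,M(1-\Lambda')\big).$$
The conditional covariance is at least $-\Lambda'(2C)M(2C)=-o(1)M(2C)$. Since $\sigma$, $\mu'$ and $1/C$ tend to zero, (6) shows that the last covariance is $(1+o(1))e^{2\mu}\sigma^2>0$. This proves (16) for $C\le C_1$.

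At $C_1$, the same estimates give $\mathbb EZ=T^{1+2q+o(1)}$ and $\mathbb EZ(2C_1)=T^{1+8q+o(1)}$. The function $\varphi(C)=\log\mathbb EZ(C)$ is convex, so $\varphi(2C)-2\varphi(C)$ is nondecreasing. Therefore $(\mathbb EZ)^2\le\mathbb EZ(2C)$ for all $C\ge C_1$. Using $|Z'|\le O(\delta)Z$, we conclude that
$$\operatorname{Cov}(Z,Z-Z')\ge(1-O(\delta))\mathbb EZ^2-(1+O(\delta))(\mathbb EZ)^2\ge-O(\delta)\,\mathbb EZ(2C).$$
This proves (16) for $C\ge C_1$. ∎

## D Proof details in Section 3.2

Write $A_E,B_E,\ell_E$ for the frozen quantities. The symbols $A,B,S_0,C_0,\alpha_b$ keep their meanings from Appendix C. Decompose $W=CI+D$ with $\operatorname{tr}D=0$, and put $\omega=\alpha S_0$.

Since $m\ge\lambda^4$, we have $\delta\lambda=o(1)$. So for $0\le C\le\lambda$ and $\|D\|_F=o(1)$, every query satisfies
$$s_i\sim S_0/q\quad(i\in y),\qquad s_j\sim(1-S_0)/T\quad(j\notin y).\tag{17}$$
Note that $C_0<\lambda$.

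### D.1 Concentration and curvature

**Lemma 6.** With probability $1-o(1)$, the following hold.

(i) For all $C\in[0,\lambda]$,
$$|A_E(CI)-A|+\|\nabla A_E(CI)-(A'/m)I\|_F\le T^{-2/5}A,$$
and the same bound holds with $B$ in place of $A$.

(ii) For every traceless $F$ with $\|F\|_F=1$, the numbers $a_j=e_j^\top Fe_y$ satisfy
$$\mathbb E_y\sum_{i\in y}a_i^2=\Theta(m^{-2}),\qquad\mathbb E_y\frac1T\sum_ja_j^2=O(m^{-2}),\qquad\Big|\frac1T\sum_ja_j\Big|=O(T^{-1/3}).$$

*Proof.* (i) Let two RIP matrices differ in $k$ columns. At most a $qk/T$ fraction of the queries contain a changed column. For every other query, (17) shows that the softmax denominator changes by a relative $O(k/T)$, and that the changed columns carry weight $O(k/T)$.

The derivative of $s_j$ along $F$ is $s_j(a_j-\bar a)$, where $\bar a=\sum_js_ja_j$ and $a_j=O(1)$. It follows that $A_E$ and each entry of its gradient change by $O(kA/T)$. For $B_E$, the bound is $O(kB/T)$.

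Extend these functions to all sign matrices, keeping the same Lipschitz constants in the Hamming distance on columns. By McDiarmid's inequality and (2), each is within $O(A\lambda/\sqrt T)$ or $O(B\lambda/\sqrt T)$ of its conditional mean, except with probability $e^{-\Omega(\lambda^2)}$. The mean gradients are multiples of $I$, as in Lemma 1. Take a union bound over the entries and a grid in $C$ of spacing $1/T$, and interpolate using Lemma 2. Since $m\lambda/\sqrt T=o(T^{-2/5})$, part (i) follows.

(ii) Put $b_{il}=e_i^\top Fe_l$. Under $\mathbb P_0$,
$$\mathbb Eb_{il}^2=m^{-2}\ \ (l\ne i),\qquad\mathbb Eb_{ii}^2\le2m^{-2},\qquad\mathbb Eb_{il}b_{il'}=0\ \ (l\ne l').$$
The middle bound uses $\operatorname{tr}F=0$. So the two quadratic forms
$$\mathbb E_y\sum_{i\in y}\Big(\sum_{l\in y}b_{il}\Big)^2\qquad\text{and}\qquad\mathbb E_y\sum_{i,l\in y}b_{il}^2$$
have mean $\Theta(m^{-2})$. By McDiarmid's inequality, with high probability all of their $m^4$ coefficients are within $\lambda/(m^2\sqrt T)$ of their means. Each form then deviates from its mean by at most $\lambda/\sqrt T=o(m^{-2})$, uniformly in $F$.

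Since $a_j=\sum_{l\in y}(1+O(\delta))b_{jl}$, the first two claims follow. The third follows from $\mathbb E\|T^{-1}\sum_je_j\|^2=1/T$ and Markov's inequality. ∎

From now on, fix an encoding that satisfies Lemma 6.

**Lemma 7.** There is a constant $\epsilon_0>0$ with the following property. Consider an iterate with $0\le C\le C_0$ and $\|D\|_F\le T^{-1/4}$. Restricted to traceless directions, the Hessian of $\ell_E(\alpha,\cdot)$ at $CI$ is at least $-O(\omega/m^2)$. If the iterate has $\ell_E\le\epsilon_0$, this Hessian is at least $\Omega(1/m^2)$.

*Proof.* Take $F$ and $a_j$ as in Lemma 6. Put $g_j=\alpha s_j$, $r=\mathbf 1_y/q-g$ and $v=\sum_js_j(a_j-\bar a)^2$. The second derivative along $F$ is
$$2q\,\mathbb E_y\sum_j\Big(g_j(g_j-r_j)(a_j-\bar a)^2+r_jg_jv\Big).$$
Since $S_0=o(1)$, equation (17) and Lemma 6(ii) give
$$\mathbb E_y\bar a^2=o(m^{-2}),\qquad\mathbb E_yv=O(m^{-2}),\qquad\mathbb E_y\sum_{i\in y}(a_i-\bar a)^2=\Theta(m^{-2}).$$
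For $j\notin y$, we have $r_j=-g_j$, so these terms contribute at least $-O(\alpha^2/T)m^{-2}$ in total. For $i\in y$, we have $g_i\sim\omega/q$. Lemma 2 gives $\omega=O(1)$ and $\alpha^2/T=O(\omega)$. This proves the first claim.

By (17),
$$\ell_E=(1-\omega)^2+q\alpha^2/T+o(1).\tag{18}$$
If $\ell_E\le\epsilon_0$, then $\alpha^2/T=O(\epsilon_0)$. For $i\in y$, we also have $r_i=O(\sqrt{\epsilon_0})$ and $g_i=1/q+O(\sqrt{\epsilon_0})$. The Hessian is then at least $(\Omega(1)-O(\sqrt{\epsilon_0}))m^{-2}$. Choose $\epsilon_0$ small. ∎

### D.2 Proof of Theorem 2

We prove by induction that $\|D_t\|_F\le T^{-1/4}$ for all $t$. Each step below uses this bound only up to the current time.

**The scalar dynamics.** By Lemmas 2 and 6, the pair $(\alpha,C)$ follows (3) with errors $O(T^{-1/4}A)$ in $A,A'$ and errors $O(T^{-1/4}B)$ in $B,B'$. These errors are absorbed by the $o(1)$ terms in the proof of Lemma 5, so that lemma still holds.

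The invariance argument of Section C.4 holds with $\alpha_b$ replaced by $(1-T^{-1/5})\alpha_b$. Indeed, $A_E/B_E$ exceeds this value on $[\lambda/3,C_0]$. At $C_0$, we have $B'\sim2B$, and by (15) the inequality $2A'<\alpha_bB'$ has relative slack $\Omega(\sigma^2/\lambda)$. This slack is at least $T^{-3/20}$, which dominates all the perturbations. Hence $0\le C_t\le C_0$ throughout, and $\alpha_t=\Omega(\lambda)$ from time $t_1$ on.

**Reaching small loss.** Let $\tau$ be the first time with $\omega\ge1-\sqrt{\epsilon_0}/2$. We claim that before $\tau$,
$$\Delta C=\Omega(\eta\omega/m),\qquad\alpha^2=O(m\lambda).$$
For $C\le\lambda/3$, the first bound is (13). For larger $C$, the second bound gives $\alpha/T=o(S_0)$, and so
$$\Delta C=\frac{\eta d}{qm}\,\omega\,(1-\omega+o(1))=\Omega(\eta\omega/m).$$
Conversely, the first bound gives $\alpha\Delta\alpha\le O(\eta\omega)=O(m\Delta C)$, which preserves the second bound. The claim follows by induction.

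Summing the first bound gives
$$\sum_{t<\tau}\eta\omega_t=O(m\lambda).\tag{19}$$
After $t_1$, the quantity $\omega$ is bounded away from zero, so $\tau$ is finite. Each step after $t_1$ changes $\log\omega$ by $o(1)$. By (18), the relative loss at time $\tau$ is $\epsilon_0/4+o(1)$. By monotonicity, it stays below $\epsilon_0$ afterwards.

**The traceless part.** At $CI$, the traceless part of $\nabla_W\ell_E$ has norm $O(\omega T^{-2/5})$, by Lemma 6(i). The second and third derivatives in $W$ are $O(\omega)$, by Lemma 2. Expand the gradient around $CI$, and use Lemma 7 and $\|D_t\|_F^2\le T^{-1/2}$. For small $\eta_0$, this gives
$$\|D_{t+1}\|_F\le\begin{cases}(1+O(\eta\omega_t/m^2))\|D_t\|_F+O(\eta\omega_tT^{-2/5}),&t<\tau,\\[2pt](1-\Omega(\eta/m^2))\|D_t\|_F+O(\eta T^{-2/5}),&t\ge\tau.\end{cases}$$
By (19), $\|D_t\|_F=O(m\lambda T^{-2/5})$ up to time $\tau$. Afterwards, $\|D_t\|_F=O(m^2T^{-2/5})=O(T^{-3/10})$. This closes the induction.

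**The limiting loss.** The iterates are bounded. At any limit point, stationarity gives $(\log G)'(C)=O(T^{-1/4})$ and $\ell_E=1-G(C)+O(T^{-1/4})$. Both errors are $o(\sigma^2/\lambda)$. The last step of Section C.4 therefore gives $\ell_E\sim1-e^{-\sigma_*^2}\sim\sigma_*^2$. ∎

## E Proof details in Section 3.3

*Proof of Corollary 1.* At a limit point in Theorem 1(a), we have
$$\alpha A=\alpha^2B=e^{-\sigma_*^2}+o(1),\qquad S_0,\beta\to0.$$
Apply Lemma 4 at length $\kappa T$, with the same $C$ and $m$. The value of $\sigma$ is unchanged, and $S_0$ is multiplied by $(1+o(1))/\kappa$. By (9), $\beta$ changes by a bounded factor, so it remains $o(1)$. By (10), $A$ and $B$ are multiplied by $(1+o(1))/\kappa$ and $(1+o(1))/\kappa^2$. Substituting into $\ell=1-2\alpha A+\alpha^2B$ gives the first claim.

At a limit point in Theorem 2, equation (18) gives $\omega\to1$ and $\alpha^2/T\to0$. The estimate (17) holds for any $(q,O(\delta))$-RIP encoding. At length $\kappa T$, each selected token therefore has output coefficient $(1+o(1))/(\kappa q)$. The squares of the other coefficients sum to $o(1)$. The relative loss is $(1-1/\kappa)^2+o(1)$. ∎
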